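\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\risk}{\mathcal R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{Online Natural Gradients and Redundant Parameters:\\
A Sharp Damping Threshold for Fisher Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether the online natural gradient, or equivalently the extended
Kalman filter, remains Fisher efficient in overparameterized models.
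It does not. We construct quadratic models with Fisher rank $8$ at every
point, arbitrarily many parameters $p$, and no spurious critical points.
From almost every start, the cumulative squared error of the filter is
almost surely at least $(8+(p-8)/14-o(1))\log T$. The efficient value is
$8\log T$. A cumulative ridge of order $t^\alpha$ with $\alpha<1/2$ still
leaves a loss proportional to the number of redundant parameters.
For $1/2<\alpha<1$, we prove efficiency in general smooth models whenever
the iterates converge to a regular point of the true solution set.
The exponent $1/2$ is therefore sharp. The lower bound combines an exact
energy identity with a proof that spurious information spreads to every
redundant direction.
\end{abstract}

\section{Introduction}\label{sec:intro}
Natural gradient descent preconditions each stochastic gradient by an
inverse Fisher matrix. Amari~\cite{amari} showed that, with step size
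$1/t$, one pass over the data attains the Cram\'er--Rao bound
asymptotically. Online implementations use a running average of Fisher
matrices from past iterates~\cite{apf,kfac}. With uniform averaging, the
method is the extended Kalman filter for a static
parameter~\cite{ollivier,singhal}, and it is again
efficient~\cite{ljung,cenac}. These efficiency theorems assume a
nonsingular Fisher matrix. That assumption fails in every model with a
continuous symmetry, including matrix factorizations and networks with
homogeneous units. Does efficiency survive in such models?

The difficulty comes from the memory of the running average. Each Fisher
matrix annihilates the redundant directions at its own iterate. When
the set of equivalent parameters is curved, those directions turn as the
iterate moves. The average then records information that the data never
supplied.

Let $\eta=h(\theta)\in\R^n$ be the identifiable parameter represented by
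weights $\theta\in\R^p$. Let $\eta_*$ be its true value and $G$ its Fisher
matrix there. We measure the cumulative risk
\begin{equation}\label{eq:risk}
 \risk_T=\sum_{t\le T}(\eta_t-\eta_*)^TG(\eta_t-\eta_*),
 \qquad \eta_t=h(\theta_t).
\end{equation}
The efficient value is $n\log T$, whatever the size of $p$. We allow a
ridge of order $t^\alpha$ in the accumulated Fisher matrix.

\begin{enumerate}
\item \textbf{Loss of efficiency.}
Theorem~\ref{thm:lower} answers the question negatively. In explicit
models with $n=8$, every $\alpha<1/2$ gives
$\liminf\risk_T/\log T\ge n+(1-2\alpha)(p-n)/14$ almost surely.
This includes the undamped filter. Its inefficiency is unbounded as $p$
grows, although the statistical problem stays fixed.

\item \textbf{A sharp damping threshold.}
Theorem~\ref{thm:upper} proves efficiency for $1/2<\alpha<1$ on the event
of convergence to a regular solution. It covers general smooth
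parameterizations, random designs, and rank-one Fisher updates.
Both regimes occur on convergent runs of the same model.

\item \textbf{The amount and the price of spurious information.}
Section~\ref{sec:energy} shows that, below the threshold, logarithmic
excess error forces the filter to report precision $T^{1/2+o(1)}$ in
every redundant direction. An exact identity converts this precision
into prediction error.
\end{enumerate}

Spurious information is a known defect of the extended Kalman filter in
robot mapping~\cite{julier,huang}. We know of no earlier result that
determines its effect on Fisher efficiency, or the damping needed to
remove that effect.

Sections~\ref{sec:lower} and~\ref{sec:upper} state the two theorems.
Section~\ref{sec:energy} derives the identity behind the lower bound.
The remaining proofs are in Appendices A--C.

\section{Recursion and Fisher efficiency}\label{sec:setup}
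Vector norms are Euclidean, and unmarked matrix norms are spectral.
Let $Z_1,Z_2,\ldots$ be independent copies of an observation $Z$.
The identifiable model supplies a score $\psi(\eta,z)\in\R^n$ and an
$n\times n$ information increment $\Gamma(\eta,z)\succeq0$.
We assume the following on a neighborhood of $\eta_*$.
\begin{enumerate}
\item[(R1)] $\E\psi(\eta,Z)=-\nabla F(\eta)$ for a $C^3$ function $F$
with $\nabla F(\eta_*)=0$, and
\[
 G=\nabla^2F(\eta_*)=\E\Gamma(\eta_*,Z)
  =\E[\psi(\eta_*,Z)\psi(\eta_*,Z)^T]\succ0.
\]
\item[(R2)] The maps $\psi(\cdot,z)$ and $\Gamma(\cdot,z)$ are bounded by
$\kappa(z)$ and are $\kappa(z)$-Lipschitz, where $\kappa(Z)$ has finite
moments of all orders.
\end{enumerate}
Let $h:\R^p\to\R^n$ be $C^2$. Write $H_t=Dh(\theta_t)$,
$\psi_t=\psi(\eta_t,Z_t)$ and $\Gamma_t=\Gamma(\eta_t,Z_t)$.
From a start $\theta_1$ independent of the data, the
\emph{online natural gradient} is
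\begin{equation}\label{eq:ong}
 A_t=\mu I+\lambda_tR+\sum_{s\le t}H_s^T\Gamma_sH_s,
 \qquad
 \theta_{t+1}=\theta_t+A_t^{-1}H_t^T\psi_t.
\end{equation}
Here $\mu>0$ is the prior precision, $R\succeq0$ is a fixed damping
matrix, $\lambda_0=0$, and $\lambda_t=\lambda t^\alpha$ for $t\ge1$.
Thus the step size is $1/t$, and the averaged Fisher matrix $A_t/t$
carries Tikhonov damping $\lambda t^{\alpha-1}R$.
The \emph{undamped} method has $\lambda=\alpha=0$.

For regression with mean $\phi(\eta,x)$ and unit Gaussian noise, take
$\psi=D\phi^T(y-\phi)$ and $\Gamma=D\phi^TD\phi$. The undamped method is
then the extended Kalman filter with covariance
$A_t^{-1}$~\cite{ollivier}.

The benchmark is the usual linearization of the maximum likelihood
estimator,
\begin{equation}\label{eq:benchmark}
 \widehat\eta_t=\eta_*+\frac1t\sum_{s\le t}G^{-1}\psi(\eta_*,Z_s).
\end{equation}
Its covariance is $G^{-1}/t$. Its cumulative risk is
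$(n+o(1))\log T$ almost surely, by Lemma~\ref{lem:qsl}.

The \emph{regular convergence event} $\Omega_0$ is the event that
$\theta_t$ has a limit $\theta_\infty$ with
\[
 h(\theta_\infty)=\eta_*,\qquad
 \operatorname{rank}Dh(\theta_\infty)=n,\qquad
 Dh(\theta_\infty)^TDh(\theta_\infty)+R\succ0.
\]
The last condition says that $R$ acts on all redundant directions.
It is automatic for $R=I$.

\section{Loss of efficiency under weak damping}\label{sec:lower}
The statistical problem in our example is to estimate a Gaussian mean:
\[
 n=8,\qquad Z\sim N(\eta_*,I),\qquad \psi(\eta,z)=z-\eta,\qquad
 \Gamma=G=I.
\]
Let $k$ be a positive multiple of $16$ and put $p=n+k$. The weights are
an output bias $w\in\R^n$ and a hidden vector $\tau\in\R^k$. Set
\begin{equation}\label{eq:model}
 h(w,\tau)=w+q(\tau),\qquad
 q(\tau)=\tfrac12(\tau^TP_l\tau)_{l=1}^8,\qquad
 R=\diag(0,I_k).
\end{equation}
The symmetric matrices $P_l$ are as follows. Take $P_1=I$. With
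$\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\sigma_z=\diag(1,-1)$, take
\[
 P_{2+l}=\sigma_z^{\otimes l}\otimes\sigma_x\otimes
          I_2^{\otimes(3-l)}\otimes I_{k/16}\quad(0\le l\le3),
 \qquad P_6=\sigma_z^{\otimes4}\otimes I_{k/16}.
\]
Finally, take $P_7=\diag(1,\ldots,k)/(2k)$ and
$P_8=\mathbf1\mathbf1^T/(2k)$.

Write $D(v)=Dq(v)$, the matrix with rows $(P_lv)^T$.
The proofs use three properties.
\begin{enumerate}
\item[(Q1)] $P_1=I$.
\item[(Q2)] $\norm{D(v)}^2\le\frac52\norm v^2$ and
$\norm{D(v)}_F^2\ge6\norm v^2$ for all $v$.
\item[(Q3)] No subspace other than $\{0\}$ and $\R^k$ is invariant under
all the $P_l$.
\end{enumerate}
For (Q2), the matrices $P_2,\ldots,P_6$ are anticommuting involutions.
Hence $P_2v,\ldots,P_6v$ are orthogonal and have length $\norm v$.
Also $\norm{P_7}=\norm{P_8}=1/2$. For (Q3), a nonzero invariant subspace
of $P_7$ is spanned by coordinate vectors. Invariance under $P_8$ makes
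it contain $\mathbf1$, so it is $\R^k$.

\begin{theorem}[Cost of redundant parameters]\label{thm:lower}
Run~\eqref{eq:ong} on the model~\eqref{eq:model} with $\mu>0$,
$\lambda\ge0$ and $0\le\alpha<1/2$. Fix $\eta_*$ and $\tau_1\ne0$, and
draw $w_1\sim N(\eta_*,I/\mu)$. Then, almost surely,
\begin{equation}\label{eq:lower}
 \boxed{\liminf_{T\to\infty}\frac{\risk_T}{\log T}
 \ \ge\ n+\frac{1-2\alpha}{14}\,(p-n)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For integer $\mu$, this $w_1$
is the mean of $\mu$ preliminary observations. Its density is positive,
so Fubini's theorem gives~\eqref{eq:lower} for Lebesgue-almost every
deterministic start as well. By Fatou's lemma,
$\limsup_t t\,\E\norm{\eta_t-\eta_*}^2$ is also at least the right side
of~\eqref{eq:lower}.

The landscape is benign. The Jacobian $[I\ \ D(\tau)]$ has smallest
singular value at least one everywhere. The population loss therefore
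satisfies a global Polyak--\L ojasiewicz inequality. Neither a strong
prior nor a start close to the solution set removes the loss.

The next result shows that the loss also occurs on convergent runs.

\begin{proposition}[Convergence in the example]\label{prop:converge}
In the model~\eqref{eq:model}, fix $\mu,\lambda>0$ and $0<\alpha<1$, and
draw $w_1\sim N(\eta_*,I/\mu)$. Then $\PP(\Omega_0)\to1$ as
$\tau_1\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:converge}.

\section{Efficiency above the square-root threshold}\label{sec:upper}
We return to the general setting of Section~\ref{sec:setup}.
A ridge that grows faster than $\sqrt t$ suppresses the turning of the
Jacobian. A ridge that grows more slowly than $t$ does not affect the
identifiable directions to leading order.

\begin{theorem}[Efficiency with singular Fisher information]
\label{thm:upper}
Assume \textup{(R1)} and \textup{(R2)}. Let $\lambda>0$ and
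$1/2<\alpha<1$, and put $c_\alpha=\min\{\alpha-1/2,(1-\alpha)/2\}$.
Almost surely on $\Omega_0$, for every $\varepsilon>0$,
\begin{equation}\label{eq:linear}
 \eta_{t+1}=\widehat\eta_t+O(t^{-1/2-c_\alpha+\varepsilon}),
 \qquad\text{and}\qquad
 \frac{\risk_T}{\log T}\to n.
\end{equation}
If $\PP(\Omega_0)>0$, then $\sqrt t(\eta_t-\eta_*)$ converges in law to
$N(0,G^{-1})$ under $\PP(\,\cdot\mid\Omega_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. No rate of convergence is
assumed on $\Omega_0$. The remainder bound is smallest at $\alpha=2/3$.
This corresponds to damping the averaged Fisher matrix by $t^{-1/3}$.

\begin{corollary}[Sharp exponent]\label{cor:sharp}
In the setting of Proposition~\ref{prop:converge}, let $\tau_1\ne0$ be
small enough that $\PP(\Omega_0)>0$. Almost surely on $\Omega_0$,
$\risk_T/\log T\to n$ if $\alpha>1/2$, whereas~\eqref{eq:lower} holds if
$\alpha<1/2$.
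\end{corollary}

\begin{proof}
The Gaussian model satisfies (R1) and (R2). Apply
Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

A heuristic locates the threshold. With precision $s$ in a redundant
direction, the iterate wanders a distance of order $s^{-1/2}$.
The Jacobian turns by a comparable angle, so $t$ updates add precision
of order $t/s$. The two precisions balance at $s=\sqrt t$.
A proof must also exclude the possibilities that the wandering dies out
or stays in a few directions.

\section{An energy identity and spurious information}\label{sec:energy}
In this section and in Appendix~\ref{app:example}, the model
is~\eqref{eq:model}, $\tau_1$ is fixed, and $w_1\sim N(\eta_*,I/\mu)$.
Define
\begin{gather*}
 N_t=\mu+t,\qquad \gamma_t=N_{t-1}/N_t,\qquad
 \Lambda_t=\mu+\lambda_t,\qquad \delta_t=\lambda_t-\lambda_{t-1},\\
 \bar Z_t=\frac{\mu w_1+\sum_{s\le t}Z_s}{N_t},\qquad
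 \xi_t=\sqrt{\gamma_t}\,(Z_t-\bar Z_{t-1}).
\end{gather*}
Each $\xi_t$ is standard Gaussian and is uncorrelated with $\bar Z_t$
and with all later data. Hence the $\xi_t$ are independent. A quantity
indexed by $t$ is \emph{predictable} if it is a function of
$\xi_1,\ldots,\xi_{t-1}$.

We center the hidden vector at its running mean. Put
$\Phi(V)=\sum_lP_lVP_l$, so that $D(v)^TD(v)=\Phi(vv^T)$, and set
\begin{align*}
 m_t&=\frac1{N_t}\sum_{s\le t}\tau_s,&
 v_t&=\tau_t-m_{t-1},&
 M_t&=\sqrt{\gamma_t}\,D(v_t),\\
 V_t&=\sum_{s\le t}\gamma_sv_sv_s^T,&
 S_t&=\Lambda_tI+\Phi(V_t),&
 \Pi_t&=M_tS_t^{-1}M_t^T,\\
 q_t&=q(v_t),&
 b_t&=\frac1{N_{t-1}}\sum_{s<t}\gamma_sq_s,&
 d_t&=q_t+b_t.
\end{align*}
Then $S_t=S_{t-1}+\delta_tI+M_t^TM_t$ and $0\preceq\Pi_t\preceq I$.
Concavity of $\log\det$ gives
\begin{equation}\label{eq:potential}
 \sum_{t\le T}\tr\Pi_t\le\log\det S_T-\log\det S_0.
\end{equation}

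\begin{lemma}[Exact reduction and energy identity]\label{lem:energy}
Put $r_t=\xi_t-\sqrt{\gamma_t}\,d_t$. Then
\begin{equation}\label{eq:reduction}
 \eta_t=\bar Z_{t-1}+d_t,\qquad
 v_{t+1}=\gamma_tv_t+S_t^{-1}M_t^Tr_t.
\end{equation}
In particular, $v_t$, $d_t$ and $S_t$ are predictable. Let
$U_t=v_t^TS_{t-1}v_t$, $Y_t=2N_{t-1}\norm{b_t}^2$ and $L_t=U_t+Y_t$. Then
\begin{equation}\label{eq:energy}
 L_{t+1}=\gamma_t^2(U_t+\delta_t\norm{v_t}^2)+\gamma_tY_t
 -\frac{2\gamma_t^2}{N_t}\norm{q_t}^2
 +4\gamma_t^{3/2}q_t^T\xi_t+r_t^T\Pi_tr_t.
\end{equation}
\end{lemma}

\begin{proof}
We have $\tau_t-m_t=\gamma_tv_t$ and
$V_t=\sum_{s\le t}\tau_s\tau_s^T-N_tm_tm_t^T$. Since $D$ is linear, the
first block row of $A_t$ is $N_t[I\ \ D(m_t)]$. The Schur complement of
its first diagonal block is $S_t$. Thus the step $(\Delta w,\Delta\tau)$
in~\eqref{eq:ong} solves
\begin{equation}\label{eq:blocks}
 \Delta w+D(m_t)\Delta\tau=\frac{Z_t-\eta_t}{N_t},\qquad
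 S_t\Delta\tau=\gamma_tD(v_t)^T(Z_t-\eta_t).
\end{equation}
Put $\ell_t=\eta_t-q_t=w_t+D(m_{t-1})\tau_t-q(m_{t-1})$.
The first equation gives
$\ell_{t+1}=\eta_t-\gamma_t^2q_t+(Z_t-\eta_t)/N_t$. Equivalently,
\[
 N_t\ell_{t+1}=N_{t-1}\ell_t+Z_t+\gamma_tq_t.
\]
As $\ell_1=w_1$, we get $\ell_t=\bar Z_{t-1}+b_t$. The second equation
in~\eqref{eq:blocks} now gives~\eqref{eq:reduction}.

Expand $U_{t+1}$ using $M_tv_t=2\sqrt{\gamma_t}\,q_t$, and expand
$Y_{t+1}$ using $N_tb_{t+1}=N_{t-1}b_t+\gamma_tq_t$:
\begin{align*}
 U_{t+1}&=\gamma_t^2(U_t+\delta_t\norm{v_t}^2)
  -\frac{4\gamma_t^2}{N_t}\norm{q_t}^2-4\gamma_t^2q_t^Tb_t
  +4\gamma_t^{3/2}q_t^T\xi_t+r_t^T\Pi_tr_t,\\
 Y_{t+1}&=\gamma_tY_t+\frac{2\gamma_t^2}{N_t}\norm{q_t}^2
  +4\gamma_t^2q_t^Tb_t.
\end{align*}
The terms in $q_t^Tb_t$ cancel in the sum.
\end{proof}

The filter is therefore the running sample mean plus an error $d_t$.
We write
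\[
 \mathcal E_T=\sum_{t\le T}\norm{d_t}^2.
\]
In~\eqref{eq:energy}, each gain of information injects energy at least
$\tr\Pi_t$ in conditional mean. The energy can dissipate only at a rate
controlled by $\norm{d_t}^2$. It remains to find how much information is
gained.

\begin{proposition}[Spurious information in every direction]
\label{prop:spread}
Let $\alpha<1/2$ and $\tau_1\ne0$. Almost surely, along every sequence
$T\to\infty$ on which $\mathcal E_T=O(\log T)$, all $k$ eigenvalues of
$S_T$ are $T^{1/2+o(1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:spread}. The matrix $S_T^{-1}$ is the
covariance that the filter reports for $\tau$. Yet every $\tau$ fits the
true distribution exactly, after a change of $w$.

\section{Related work and scope}\label{sec:related}
Amari's theorem~\cite{amari} uses the exact Fisher matrix at the current
iterate. We study the accumulated matrix of the online
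method~\cite{apf,ollivier}, and our lower bound relies on its memory.
For identifiable models, the asymptotics of recursive Gauss--Newton
methods are classical~\cite{ljung}. C\'enac, Godichon-Baggioni, and
Portier~\cite{cenac} prove efficiency of a stochastic Gauss--Newton
method when the limiting matrix is positive definite. They add a growing
regularizer to control the smallest eigenvalue.
Theorem~\ref{thm:upper} shows that this device also handles a singular
limit. Theorem~\ref{thm:lower} shows that it cannot then be dropped.

For overparameterized networks, Karakida and Osawa~\cite{karakida},
Arbel et al.~\cite{arbel}, and Cayci~\cite{cayci} analyze the training
dynamics of natural gradient and Gauss--Newton methods. Those results
concern optimization, and they do not give a one-pass efficiency
constant. Dereich and Kassing~\cite{dereich} prove a central limit
theorem for averaged stochastic gradient descent near a manifold of
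minimizers. We follow them in stating the positive result on a
convergence event.

Julier and Uhlmann~\cite{julier} exhibit an overconfident extended Kalman
filter in simultaneous localization and mapping. Huang, Mourikis, and
Roumeliotis~\cite{huang} trace this defect to changing linearization
points, which make unobservable directions appear observable. The same
mechanism operates here. Lai and Robbins~\cite{lairobbins} show that an
adaptively generated least-squares design can stop gaining information.
Proposition~\ref{prop:spread} has to exclude such a collapse.

Several tools are borrowed. Log-determinant potentials and quadratic
strong laws come from stochastic regression~\cite{laiwei,wei}.
Lemma~\ref{lem:repel} is a Gaussian form of the trace criterion for
transience of Peres, Popov, and Sousi~\cite{pps}. The step that bounds
the quadratic variation of a small process follows the idea of Norris's
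lemma~\cite{norris}. We prove the versions that we need.

The boundary case $\alpha=1/2$ is not classified, and we do not claim
that the constant $1/14$ is optimal. Theorem~\ref{thm:lower} concerns an
explicit family, so other redundant models may need less damping.
In that family the prior covers all weights, while the growing ridge
omits the output bias. Theorem~\ref{thm:upper} does not assert global
convergence. It also excludes limits at which $Dh$ loses rank.

\section{Conclusion}
The Fisher efficiency of the online natural gradient does not extend
unchanged to overparameterized models. Even for a fixed Gaussian
location problem, its cumulative risk coefficient can grow at least
linearly with the number of redundant parameters. A cumulative ridge of
order $t^\alpha$ with $1/2<\alpha<1$ restores efficiency at regular
limits. No exponent below $1/2$ does so in general.

\appendix
\section{Probability tools}\label{app:tools}
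We use the martingale strong law~\cite{duflo} in the following form.
If martingale differences $\chi_s$ have finite conditional variances with
partial sums $B_t$, then almost surely
\begin{equation}\label{eq:slln}
 \sum_{s\le t}\chi_s=O\bigl((1+B_t)^{1/2+\varepsilon}\bigr)
 \qquad\text{for every }\varepsilon>0.
\end{equation}

\begin{lemma}[Quadratic strong law]\label{lem:qsl}
Let $\Sigma_t$ be the partial sums of independent, identically
distributed, centered vectors $\zeta_t$ with covariance $I_n$. Then
$\sum_{t\le T}\norm{\Sigma_t/t}^2=(n+o(1))\log T$ almost surely.
\end{lemma}

\begin{proof}
Sum over $2\le t\le T$ the identity
\[
 \frac{\norm{\Sigma_{t-1}}^2}{t(t-1)}
 =\frac{\norm{\Sigma_{t-1}}^2}{t-1}-\frac{\norm{\Sigma_t}^2}{t}
 +\frac{2\Sigma_{t-1}^T\zeta_t}{t}+\frac{\norm{\zeta_t}^2}{t}.
\]
The telescoping part is $O(\log\log T)$ by the law of the iterated
logarithm. The last terms sum to $(n+o(1))\log T$ by the law of large
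numbers and summation by parts. If $B$ denotes the sum of the left
sides, the martingale part is $O((1+B)^{3/4})$ by~\eqref{eq:slln}.
\end{proof}

\begin{lemma}[Uniform Gaussian bounds]\label{lem:uniform}
For each integer $T$, fix a family of at most $T^{O(1)}$ predictable
sequences $(c_s)$ in $\R^n$. Almost surely, for each rational $x$ and all
large $T$, every sequence in the family and every interval
$\mathcal I\subset[1,T]$ satisfy
\begin{align*}
 \sum_{\mathcal I}\norm{c_s}^2\le T^{2x}
 &\ \Longrightarrow\
 \Bigl|\sum_{\mathcal I}c_s^T\xi_s\Bigr|\le T^x\log T,\\
 \max_{\mathcal I}\norm{c_s}^2\le T^x
 &\ \Longrightarrow\
 \sum_{\mathcal I}\norm{c_s}^2
 \le2\sum_{\mathcal I}(c_s^T\xi_s)^2+4T^x\log^2T.
\end{align*}
\end{lemma}

\begin{proof}
The variable $\exp\sum_{\mathcal I}(ac_s^T\xi_s-a^2\norm{c_s}^2/2)$ has
mean one. With $a=\pm T^{-x}\log T$, Markov's inequality bounds the
failure probability of the first implication by $2e^{-\log^2T/2}$.

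Next take $a=T^{-x}/2$. If $\norm c^2\le T^x$, then
$\E e^{-a(c^T\xi)^2}=(1+2a\norm c^2)^{-1/2}\le e^{-a\norm c^2/2}$.
Hence $\exp\bigl(a\sum(\norm{c_s}^2/2-(c_s^T\xi_s)^2)\bigr)$ has mean at
most one, where the sum is over $s\in\mathcal I$ with
$\norm{c_s}^2\le T^x$. The second implication therefore fails with
probability at most $e^{-\log^2T}$. A union bound and the Borel--Cantelli
lemma finish the proof.
\end{proof}

\begin{lemma}[Repulsion from the origin]\label{lem:repel}
There is an absolute constant $c_0>0$ with the following property.
If $x\ne0$, $g\sim N(0,\Sigma)$ and
$\norm\Sigma\le\frac5{12}\tr\Sigma$, then
\[
 \E\norm{x+g}^{-1/5}\le\norm x^{-1/5}
 \exp\bigl(-c_0\min\{1,\tr\Sigma/\norm x^2\}\bigr).
\]
\end{lemma}

\begin{proof}
Let $f(y)=(\norm y^2+\varepsilon)^{-1/10}$. Differentiation gives
\[
 \tr(\Sigma\nabla^2f(y))
 \le-\frac{\tr\Sigma-\frac{11}5\norm\Sigma}
          {5(\norm y^2+\varepsilon)^{11/10}}
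 \le-\frac{\tr\Sigma}{60(\norm y^2+\varepsilon)^{11/10}}.
\]
By the heat equation and Jensen's inequality,
\[
 \frac d{ds}\E f(x+\sqrt s\,g)
 \le-\frac{\tr\Sigma}{120}
 (\norm x^2+\varepsilon+s\tr\Sigma)^{-11/10}.
\]
Integrate over $[0,1]$ and let $\varepsilon\downarrow0$. This gives
\[
 \E\norm{x+g}^{-1/5}\le\norm x^{-1/5}
 \Bigl(1-\tfrac1{12}\bigl[1-(1+\tr\Sigma/\norm x^2)^{-1/10}\bigr]\Bigr),
\]
which implies the claim.
\end{proof}

\section{Proofs for the quadratic model}\label{app:example}
Put $\beta_t=\tr V_t$. By (Q1), the first coordinates of $q_t$ and $b_t$
are
\[
 q_t^{(1)}=\tfrac12\norm{v_t}^2,\qquad
 b_t^{(1)}=\frac{\beta_{t-1}}{2N_{t-1}}.
\]
They are nonnegative, and their sum is at most $\norm{d_t}$.
Properties (Q1) and (Q2) give
\begin{equation}\label{eq:basic}
 \norm{q_t}^2\le\tfrac52(q_t^{(1)})^2,\qquad
 \norm{b_t}^2\le\tfrac52(b_t^{(1)})^2,\qquad
 V_t\preceq S_t\preceq(\Lambda_t+\tfrac52\beta_t)I.
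\end{equation}
In particular,
\begin{equation}\label{eq:fourth}
 \sum_{t\le T}\norm{v_t}^4\le4\mathcal E_T,\qquad
 \beta_T\le\sum_{t\le T}\norm{v_t}^2\le2\sqrt{T\mathcal E_T}.
\end{equation}

\subsection{Spurious information in every direction}\label{app:spread}
We prove Proposition~\ref{prop:spread}. The almost sure events used below
do not depend on the sequence of times. Fix an outcome in these events
and a sequence with $\mathcal E_T=O(\log T)$. In this subsection,
$x\lesssim y$ means $x\le T^{o(1)}y$ along the sequence, uniformly in the
time indices.

Equations~\eqref{eq:basic} and~\eqref{eq:fourth} give
$\norm{S_T}\lesssim T^{1/2}$ and $\max_{t\le T}\norm{v_t}\lesssim1$.
For the lower bound, it suffices to show that every subsequence has a
further subsequence on which the bound holds.

\paragraph{A dual variable.}
Set $X_t=N_{t-1}S_{t-1}v_t$ and
$u_t=\gamma_tM_tv_t-\sqrt{\gamma_t}\,d_t$. By~\eqref{eq:reduction},
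\begin{equation}\label{eq:dual}
 X_{t+1}=X_t+N_{t-1}\delta_tv_t+N_tM_t^T(\xi_t+u_t).
\end{equation}
The vector $u_t$ is predictable, and
$\sum_{t\le T}\norm{u_t}^2=O(\log T)$. Also $\sum_t\delta_t^2<\infty$,
because $\alpha<1/2$. Sum~\eqref{eq:dual}, using~\eqref{eq:slln} for the
noise and Cauchy--Schwarz for the other terms. Since
$\sum_{t\le T}\norm{v_t}^2\lesssim T^{1/2}$, we obtain
\begin{equation}\label{eq:Xbound}
 \max_{t\le T+1}\norm{X_t}\lesssim T^{5/4}.
\end{equation}

\paragraph{The motion does not die out.}
Write $X_t'=X_t+N_{t-1}\delta_tv_t=(I+\delta_tS_{t-1}^{-1})X_t$. Then
\[
 \norm{X_t}\le\norm{X_t'}\le N_{t-1}\norm{S_t}\norm{v_t}.
\]
By (Q2), the covariance $N_t^2M_t^TM_t$ satisfies the hypothesis of
Lemma~\ref{lem:repel}. Its trace is at least
$\norm{X_t'}^2/\norm{S_t}^2$. A standard Gaussian $\xi$ satisfies
$\E[f(\xi+u)e^{-u^T\xi-\norm u^2/2}]=\E f(\xi)$ for $f\ge0$. Therefore
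\[
 \norm{X_{t+1}}^{-1/5}\exp\sum_{s\le t}
 \Bigl(c_0\min\{1,\norm{S_s}^{-2}\}-u_s^T\xi_s
       -\tfrac12\norm{u_s}^2\Bigr)
\]
is a nonnegative supermartingale. Its initial value is finite because
$X_1=\mu^2\tau_1\ne0$. It is thus almost surely bounded. Take logarithms
and use~\eqref{eq:slln}, \eqref{eq:Xbound} and the monotonicity of $S_t$.
This gives $T\min\{1,\norm{S_T}^{-2}\}=O(\log T)$. Since
$\Lambda_T=O(T^\alpha)$, it follows from~\eqref{eq:basic} that
$\beta_T=T^{1/2+o(1)}$.

\paragraph{One interval with comparable matrices.}
Partition $\{1,\ldots,T\}$ greedily into maximal intervals $[i,j]$ with
$S_j\preceq2S_i$. The determinant at least doubles between successive
left endpoints, so there are $O(\log T)$ intervals. A single step adds
$\lesssim1$ to $\beta_T$. Hence one interval satisfies
\[
 \tr\Delta V=T^{1/2+o(1)},\qquad \Delta V:=V_j-V_i.
\]
Fix this interval. Equations~\eqref{eq:basic} and~\eqref{eq:fourth} give
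$T^{1/2}\lesssim\norm{S_j}\le2\norm{S_i}\lesssim i^{1/2}$.
Thus $N_s=T^{1+o(1)}$ for $i\le s\le j$. Unmarked sums below run over
$i<s\le j$.

Pass to a subsequence on which the base-$T$ logarithm of each ordered
eigenvalue of $S_j$ and $\Delta V$ converges in $[-\infty,1/2]$.
Call an eigenvalue \emph{large} if its limit is $1/2$, and \emph{small}
otherwise. For some $\varepsilon\in(0,1)$, all small eigenvalues are
eventually at most $T^{1/2-\varepsilon}$. Let $r\ge1$ be the number of
large eigenvalues of $\Delta V$. Since $S_T\succeq\Delta V$, it suffices
to prove $r=k$. Suppose that $r<k$.

\paragraph{Irreducibility gives one more direction.}
Let $\pi$ be any orthogonal projector of rank $r$. The range of
$\Phi(\pi)$ is $\sum_lP_l(\operatorname{ran}\pi)$. By (Q1) and (Q3), it
strictly contains $\operatorname{ran}\pi$. Write $\sigma_{r+1}$ for the
$(r+1)$st largest singular value. By compactness,
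$\sigma_{r+1}(\Phi(\pi))$ has a positive lower bound independent of
$\pi$.

Choose $\pi$ to project on the large eigenspace of $\Delta V$. Then
$S_j-S_i\succeq\Phi(\Delta V)\succeq T^{1/2-o(1)}\Phi(\pi)$. Hence
\begin{equation}\label{eq:onemore}
 \sigma_{r+1}(S_j-S_i)\ge T^{1/2-o(1)}.
\end{equation}
We will contradict this by showing that so much new information would
move $v_s$ in more than $r$ directions.

\paragraph{A small scalar process.}
For each $T$, fix $T^{-1}$-nets of polynomial size in the unit sphere of
$\R^k$ and in $\{Q:0\preceq Q\preceq\sqrt T\,I\}$. Let $Q$ be a net point
nearest to $\sqrt T$ times the projector on the small eigenspace of
$S_j$. Let $a$ be a net point nearest to a unit eigenvector of $\Delta V$
with a small eigenvalue. Define
\begin{gather*}
 W_s=(S_s+Q)^{-1},\qquad
 \tilde v_s=W_{s-1}S_{s-1}v_s=v_s-W_{s-1}Qv_s,\\
 z_s=\frac{a^TW_{s-1}X_s}{T}=\frac{N_{s-1}}T\,a^T\tilde v_s,\qquad
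 c_s=\frac{N_s}T\,M_sW_sa.
\end{gather*}
For each fixed pair of net points, $(c_s)$ and $(z_sc_s)$ are
predictable. Lemma~\ref{lem:uniform} covers all pairs and intervals at
once. It therefore applies to our random choices.

For $i\le s\le j$, we have $S_j/2\preceq S_s\preceq S_j$. All eigenvalues
of $W_s$ are consequently $T^{-1/2+o(1)}$. Since $V_j\preceq S_j$, the
choice of $Q$ gives $\sum\norm{Qv_s}^2\lesssim T^{3/2-\varepsilon}$.
The choice of $a$ gives $\sum(a^Tv_s)^2\lesssim T^{1/2-\varepsilon}$.
Together with~\eqref{eq:Xbound}, these facts yield
\begin{equation}\label{eq:small}
\begin{gathered}
 \sum\norm{v_s-\tilde v_s}^2\lesssim T^{1/2-\varepsilon},\qquad
 \sum z_s^2\lesssim T^{1/2-\varepsilon},\\
 |z_s|\lesssim T^{-1/4},\qquad
 \norm{\tilde v_s}\lesssim\norm{v_s},\qquad
 \norm{c_s}\lesssim T^{-1/2}\norm{v_s}.
\end{gathered}
\end{equation}
In particular $\sum z_s^4\lesssim T^{-\varepsilon}$. Cauchy--Schwarz
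and~\eqref{eq:fourth} then give
\begin{equation}\label{eq:weighted}
 \sum z_s^2\norm{c_s}^2\lesssim T^{-1-\varepsilon/2}.
\end{equation}
Use~\eqref{eq:dual} and $W_s-W_{s-1}=-W_s(S_s-S_{s-1})W_{s-1}$ to write
\begin{equation}\label{eq:zstep}
 z_{s+1}-z_s=c_s^T(\xi_s+u_s')+f_s,
\end{equation}
where
\[
 u_s'=u_s-\gamma_sM_s\tilde v_s,\qquad
 f_s=\frac{N_{s-1}}T\,\delta_s\,a^TW_s(v_s-\tilde v_s).
\]
Equations~\eqref{eq:fourth} and~\eqref{eq:small}, with
$\sum\delta_s^2=O(1)$, show that
\begin{equation}\label{eq:drifts}
 \sum\norm{u_s'}^2\lesssim1,\qquad
 \sum|f_s|\lesssim T^{-1/4-\varepsilon/2}.
\end{equation}

\paragraph{Its quadratic variation is small.}
Put $\vartheta=T^{-1/2-\varepsilon/4}$. We claim that
\begin{equation}\label{eq:qv}
 \sum\norm{c_s}^2\lesssim\vartheta.
\end{equation}
By~\eqref{eq:weighted}, the indices with $z_s^2>\vartheta$ contribute
$\lesssim\vartheta$. If other indices exist in $(i,j]$, let $s_1$ and
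$s_2$ be the first and last of them. The index $s_2$ contributes
$\lesssim T^{-1}$. On $\mathcal I=[s_1,s_2)$,
\[
 \sum_{\mathcal I}(z_{s+1}-z_s)^2
 =z_{s_2}^2-z_{s_1}^2
  -2\sum_{\mathcal I}z_s\bigl(c_s^T\xi_s+c_s^Tu_s'+f_s\bigr)
 \lesssim\vartheta.
\]
Here the noise sum is bounded by Lemma~\ref{lem:uniform}
and~\eqref{eq:weighted}. The sum with $u_s'$ is bounded by
Cauchy--Schwarz, \eqref{eq:weighted} and~\eqref{eq:drifts}. The sum with
$f_s$ is $\lesssim T^{-1/2-\varepsilon/2}$.

Equations~\eqref{eq:zstep} and~\eqref{eq:drifts}, with
$\norm{c_s}^2\lesssim T^{-1}$, now give
$\sum_{\mathcal I}(c_s^T\xi_s)^2\lesssim\vartheta$. The second part of
Lemma~\ref{lem:uniform} proves~\eqref{eq:qv}.

\paragraph{The contradiction.}
Let $\Delta_s=S_s-S_{s-1}=M_s^TM_s+\delta_sI$. For large $T$ we have
$\norm{\Delta_s}\norm{W_{s-1}}\le1$, and so
\[
 W_{s-1}-W_s=W_s(\Delta_s+\Delta_sW_{s-1}\Delta_s)W_s
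 \preceq2W_s\Delta_sW_s.
\]
Sum this inequality and use~\eqref{eq:qv}. With
$\varepsilon'=\min\{\varepsilon/4,1/2-\alpha\}$, we get
\[
 a^T(W_i-W_j)a\lesssim\sum\norm{c_s}^2+T^{\alpha-1}
 \lesssim T^{-1/2-\varepsilon'}.
\]
Replacing $a$ by the eigenvector that it approximates changes the left
side by $\lesssim T^{-3/2}$. Apply this to an orthonormal eigenbasis of
the small eigenspace of $\Delta V$. That space has dimension $k-r$, and
$W_i-W_j\succeq0$. The min--max principle gives
$\sigma_{r+1}(W_i-W_j)\lesssim T^{-1/2-\varepsilon'}$. Finally,
\[
 S_j-S_i=W_j^{-1}(W_i-W_j)W_i^{-1},
\]
so $\sigma_{r+1}(S_j-S_i)\lesssim T^{1/2-\varepsilon'}$.
This contradicts~\eqref{eq:onemore}. \qed

\subsection{The risk lower bound}\label{app:lower}
We prove Theorem~\ref{thm:lower}. The main step is the almost sure bound
\begin{equation}\label{eq:Elower}
 \liminf_{T\to\infty}\frac{\mathcal E_T}{\log T}
 \ge\frac{(1-2\alpha)k}{14}.
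\end{equation}
If the lower limit is infinite, there is nothing to prove. Otherwise,
work along a sequence that attains it. Then $\mathcal E_T=O(\log T)$.

\paragraph{Dissipation is bounded by the error.}
By~\eqref{eq:basic},
\[
 \frac{2U_t+Y_t}{N_t}
 \le\frac{2\Lambda_t\norm{v_t}^2}{N_t}
    +20q_t^{(1)}b_t^{(1)}+5(b_t^{(1)})^2
 \le\frac{2\Lambda_t\norm{v_t}^2}{N_t}+7\norm{d_t}^2.
\]
The last step uses $20xy+5y^2\le7(x+y)^2$. Since
$\sum_t(\Lambda_t/N_t)^2<\infty$, Cauchy--Schwarz and~\eqref{eq:fourth}
give
\begin{equation}\label{eq:dissipation}
 \sum_{t\le T}\frac{2U_t+Y_t}{N_t}\le7\mathcal E_T+o(\log T).
\end{equation}
In particular, $\sum_{t\le T}L_t/N_t=O(\log T)$. Hence there is
$T'\in[T/\log T,T)$ with $L_{T'+1}=O(\log T/\log\log T)$.

\paragraph{Information is bounded by dissipation.}
We have $1-\gamma_t=1/N_t$ and $1-\gamma_t^2\le2/N_t$.
Dropping nonnegative terms from~\eqref{eq:energy} gives
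\[
 \xi_t^T\Pi_t\xi_t-2\sqrt{\gamma_t}\,d_t^T\Pi_t\xi_t
 +4\gamma_t^{3/2}q_t^T\xi_t
 \le L_{t+1}-L_t+\frac{2U_t+Y_t+2\norm{q_t}^2}{N_t}.
\]
The left side is $\tr\Pi_t$ plus a martingale difference with conditional
variance $O(\tr\Pi_t+\norm{d_t}^2)$. By~\eqref{eq:potential}, these
variances sum to $O(\log T)$. The martingale is thus $o(\log T)$
by~\eqref{eq:slln}. Also $\sum_{t\le T}\norm{q_t}^2/N_t=o(\log T)$,
because $N_t\to\infty$. Sum to $T'$ and use~\eqref{eq:dissipation}:
\begin{equation}\label{eq:infoupper}
 \sum_{t\le T'}\tr\Pi_t\le7\mathcal E_T+o(\log T).
\end{equation}

\paragraph{The information is large.}
Put $\tilde S_t=S_t+(\log T)I$. Adding $\delta_tI$ to $\tilde S_{t-1}$
raises its log-determinant by at most $k\log(\Lambda_t/\Lambda_{t-1})$.
Adding $M_t^TM_t$ then raises it by at most
\[
 \tr\bigl((\tilde S_t-M_t^TM_t)^{-1}M_t^TM_t\bigr)\le(1+o(1))\tr\Pi_t.
\]
This holds uniformly for $t\le T$, because
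$\norm{M_t}^2=O(\sqrt{\log T})$ by~\eqref{eq:fourth}. Therefore
\[
 (1+o(1))\sum_{t\le T'}\tr\Pi_t
 \ge\log\det S_{T'}-k\log(\mu+\log T)-k\log(\Lambda_{T'}/\mu).
\]
We have $\log T'\sim\log T$ and $\mathcal E_{T'}=O(\log T')$.
By Proposition~\ref{prop:spread}, the right side is at least
$k(1/2-\alpha-o(1))\log T$. With~\eqref{eq:infoupper}, this
proves~\eqref{eq:Elower}.

\paragraph{Adding the sampling error.}
Now let $T$ run through all integers. Put $\bar e_t=\bar Z_{t-1}-\eta_*$.
By~\eqref{eq:reduction},
\[
 \risk_T=\sum_{t\le T}\norm{\bar e_t}^2+\mathcal E_T
         +2\sum_{t\le T}\bar e_t^Td_t.
\]
The vector $\bar Z_t$ differs from the sample mean by $O(1/t)$.
Lemma~\ref{lem:qsl} shows that the first sum is $(n+o(1))\log T$.
With $\hat d_t=\sum_{s\le t}d_s$, summation by parts gives
\[
 \sum_{t\le T}\bar e_t^Td_t
 =\bar e_{T+1}^T\hat d_T
  -\sum_{t\le T}\frac{\hat d_t^{\,T}\xi_t}{\sqrt{N_tN_{t-1}}}.
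\]
The first term is $O(\sqrt{\mathcal E_T\log\log T})$ by the law of the
iterated logarithm. The second is a martingale, and Hardy's inequality
bounds its summed conditional variance by $O(\mathcal E_T)$.
By~\eqref{eq:slln} and~\eqref{eq:Elower}, both terms are
$o(\mathcal E_T)$. Thus
$\risk_T=(n+o(1))\log T+(1+o(1))\mathcal E_T$, which
proves~\eqref{eq:lower}. \qed

\subsection{Convergence in the example}\label{app:converge}
We prove Proposition~\ref{prop:converge}. Constants here are
deterministic and do not depend on $\tau_1$. Let $\nu$ be the first $t$
with $L_t>t^{\alpha/2}$. For $t<\nu$,
\[
 \norm{v_t}^2\le\frac{L_t}{\Lambda_{t-1}}\le Ct^{-\alpha/2},\qquad
 \norm{d_t}\le C,\qquad \norm{S_t}\le Ct,\qquad \tr\Pi_t\le CL_t.
\]
For these $t$, the identity~\eqref{eq:energy} gives
\[
 \E[L_{t+1}\mid\xi_1,\ldots,\xi_{t-1}]
 \le\max\{1,\gamma_t^2(1+\delta_t/\Lambda_{t-1})\}\,L_t+C\tr\Pi_t.
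\]
We have $1-\gamma_t^2\sim2/t$ and
$\delta_t/\Lambda_{t-1}\sim\alpha/t$. The maximum therefore equals one
for all $t\ge t_0$, once $t_0$ is large. Up to that time,
$\E L_{t_0\wedge\nu}\le C^{t_0}L_1=C^{t_0}\mu\norm{\tau_1}^2$.
Applying~\eqref{eq:potential} on dyadic blocks gives
\[
 \sum_{t_0\le t<\nu}t^{-\alpha/2}\tr\Pi_t\le Ct_0^{-\alpha/2}\log t_0.
\]
Optional stopping for $t^{-\alpha/2}L_t$ now yields
\[
 \PP(\nu<\infty)\le C^{t_0}\mu\norm{\tau_1}^2+Ct_0^{-\alpha/2}\log t_0.
\]
Let $\tau_1\to0$ and then $t_0\to\infty$. We conclude that
$\PP(\nu=\infty)\to1$.

On $\{\nu=\infty\}$, we have $\norm{v_t}=O(t^{-\alpha/4})$.
The increments $m_t-m_{t-1}=v_t/N_t$ are summable, so $\tau_t$ converges.
Also $d_t\to0$, so $\eta_t\to\eta_*$ almost surely and
$w_t=\eta_t-q(\tau_t)$ converges. The two matrix conditions in $\Omega_0$
hold at every point of this model. \qed

\section{Proof of efficiency above the threshold}\label{app:upper}
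We prove Theorem~\ref{thm:upper}, in the notation of
Section~\ref{sec:setup}. All statements hold almost surely on $\Omega_0$
for large $t$, and constants may be random. In this appendix,
$x_t\lesssim y_t$ means $x_t=O(t^\varepsilon y_t)$ for every
$\varepsilon>0$. A primed sum runs over $t/2\le s\le t$.

Martingale differences are set to zero when $\eta_t$ lies outside the
neighborhood in (R1) and (R2). On $\Omega_0$ this changes finitely many
terms. By (R2) and the Borel--Cantelli lemma, $\kappa(Z_t)\lesssim1$. Put
\begin{gather*}
 e_t=\eta_t-\eta_*,\qquad g_t=\nabla F(\eta_t),\qquad
 \zeta_t=\psi_t+g_t,\\
 J_t=A_{t-1}^{-1}H_t^T,\qquad K_t=H_tJ_t,\qquad
 \omega_t=\max_{t/2\le s\le t}\norm{\theta_s-\theta_t}.
\end{gather*}
The $\zeta_t$ are martingale differences with bounded conditional
variances. The matrices $J_t$ and $K_t$ are determined before $Z_t$ is
drawn. Also $\omega_t\to0$.

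\paragraph{Bounds on the gain.}
By (R2) and the law of large numbers, $t^{-1}\sum_{s\le t}\Gamma_s\to G$
and $\sum_{s\le t}\norm{\Gamma_s}=O(t)$. Keep only the terms with
$t/2\le s<t$ in $A_{t-1}$. Since $\norm{H_s-H_t}\le C\omega_t$ for these
terms,
\[
 x^TA_{t-1}x\ge ct\norm{H_tx}^2-Ct\omega_t^2\norm x^2
 \qquad(x\in\R^p).
\]
We also have $A_{t-1}\succeq\lambda_{t-1}R$ and $H_t^TH_t+R\succeq cI$.
Combining these three inequalities gives
\begin{equation}\label{eq:gain}
 \norm{A_{t-1}^{-1}}\le Ct^{-\alpha},\qquad
 \norm{K_t}\le C(t^{-1}+\omega_t^2t^{-\alpha}),\qquad
 \norm{J_t}^2\le Ct^{-\alpha}\norm{K_t}.
\end{equation}
Since $\alpha<1$, we have $A_{t-1}/t-H_t^TGH_t\to0$. Insert
$x=H_t^\dagger G^{-1}y/t$ in the inequality
$y^TK_ty\ge2y^TH_tx-x^TA_{t-1}x$. This gives
\begin{equation}\label{eq:gainlower}
 K_t\succeq(1-o(1))\,G^{-1}/t.
\end{equation}

Next, $\tr(K_t\Gamma_t)\to0$, and hence
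\[
 \log\det A_t-\log\det A_{t-1}\ge\log(1+\tr(K_t\Gamma_t))
 \ge\tfrac12\tr(K_t\Gamma_t).
\]
Thus $\sum_{s\le t}\tr(K_s\Gamma_s)=O(\log t)$. Replacing each $\Gamma_s$
by its conditional mean changes this sum by $O(1)$. Indeed,
$\sum_s\norm{K_s}^2<\infty$ by~\eqref{eq:gain} and $\alpha>1/2$.
The conditional means converge to $G$. Therefore
\begin{equation}\label{eq:gainsum}
 \sum_{s\le t}\norm{K_s}=O(\log t),\qquad
 \sum_{s\le t}s^\alpha\norm{J_s}^2=O(\log t).
\end{equation}

\paragraph{One-step expansions.}
Write
\[
 \theta_{t+1}-\theta_t=J_t\psi_t+\rho_t,\qquad
 e_{t+1}-e_t=K_t\psi_t+\rho_t'.
\]
Here $\rho_t=(A_t^{-1}-A_{t-1}^{-1})H_t^T\psi_t$, so
$\norm{\rho_t}\lesssim\tr(A_{t-1}^{-1}-A_t^{-1})$. These traces
telescope. Taylor's formula for $h$ gives
$\norm{\rho_t'}\le C(\norm{\rho_t}+\norm{\theta_{t+1}-\theta_t}^2)$.
By~\eqref{eq:gain} and~\eqref{eq:gainsum},
\begin{equation}\label{eq:remainders}
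 {\sum}'\bigl(\norm{\rho_s}+\norm{\rho_s'}\bigr)\lesssim t^{-\alpha}.
\end{equation}

\paragraph{Improving a given rate.}
Suppose that $\norm{e_t}\lesssim t^{-a}$ for some $a\in[0,1/2]$.
This holds for $a=0$. Cauchy--Schwarz and~\eqref{eq:gainsum} give
${\sum}'\norm{J_sg_s}\lesssim t^{(1-\alpha)/2-a}$.
By~\eqref{eq:slln} and~\eqref{eq:gainsum}, the martingale
$\sum_{s\le t}s^{\alpha/2}J_s\zeta_s$ has norm $\lesssim1$.
Summation by parts then bounds the sum of $J_s\zeta_s$ over any
subinterval of $[t/2,t]$ by $\lesssim t^{-\alpha/2}$. Hence
\begin{equation}\label{eq:omega}
 \omega_t\lesssim t^{(1-\alpha)/2-a}.
\end{equation}
Put $b=\min\{1/2,\ a+\alpha-1/2\}$, so that $a\le b\le1/2<\alpha$.
Equations~\eqref{eq:gain}, \eqref{eq:gainsum} and~\eqref{eq:omega} give
\begin{equation}\label{eq:Krate}
 \norm{K_t}\lesssim t^{-2b},\qquad {\sum}'\norm{K_s}^2\lesssim t^{-2b}.
\end{equation}

Let $F_t=F(\eta_t)-F(\eta_*)$, which is comparable to $\norm{e_t}^2$.
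By~\eqref{eq:gainlower}, $g_t^TK_tg_t\ge(2-o(1))F_t/t\ge F_t/t$.
Taylor's formula for $F$ therefore gives
\[
 tF_{t+1}\le(t-1)F_t+tg_t^TK_t\zeta_t
 +Ct\bigl(\norm{e_t}\norm{\rho_t'}+\norm{K_t\psi_t}^2
          +\norm{\rho_t'}^2\bigr).
\]
Sum over dyadic blocks. The martingale has summed conditional variance
$\lesssim t^{2-2a-2b}$, so it is $\lesssim t^{1-a-b}$.
By~\eqref{eq:remainders} and~\eqref{eq:Krate}, the last term contributes
\[
 \lesssim t\,(t^{-a-\alpha}+t^{-2b}+t^{-2\alpha})\lesssim t^{1-a-b}
\]
on the block ending at $t$. Since $1-a-b\ge0$, we obtain
$\norm{e_t}\lesssim t^{-(a+b)/2}$.

Because $\alpha>1/2$, iterating $a\mapsto(a+b)/2$ from zero drives $a$ to
$1/2$. The notation $\lesssim$ permits any positive loss in the exponent.
Thus $\norm{e_t}\lesssim t^{-1/2}$.

\paragraph{The limiting gain.}
Take $a=b=1/2$ in~\eqref{eq:omega} and~\eqref{eq:Krate}. Summing over
dyadic blocks gives $\norm{\theta_t-\theta_\infty}\lesssim t^{-\alpha/2}$.
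By~\eqref{eq:gain}, $\norm{J_t}\lesssim t^{-(1+\alpha)/2}$.
These rates, (R2) and~\eqref{eq:slln} give
\[
 A_{t-1}=tH_t^TGH_t+\Xi_t,\qquad
 \norm{\Xi_t}\lesssim t^{1-\alpha/2}+t^\alpha.
\]
Multiply $A_{t-1}J_t=H_t^T$ on the left by $(H_t^\dagger)^T$.
This yields $tGK_t=I-(H_t^\dagger)^T\Xi_tJ_t$, and so
\begin{equation}\label{eq:limitgain}
 \norm{tK_t-G^{-1}}\lesssim t^{1/2-\alpha}+t^{(\alpha-1)/2}
 \lesssim t^{-c_\alpha}.
\end{equation}

\paragraph{Asymptotic linearity.}
Put $\psi_t^*=\psi(\eta_*,Z_t)$. Then
\[
 te_{t+1}-(t-1)e_t=G^{-1}\psi_t^*
 +(e_t-tK_tg_t)+(tK_t\zeta_t-G^{-1}\psi_t^*)+t\rho_t'.
\]
Since $g_t=Ge_t+O(\norm{e_t}^2)$, the first bracket has norm
$\lesssim t^{-1/2-c_\alpha}$ by~\eqref{eq:limitgain}. The second bracket
is a martingale difference. By (R2) and~\eqref{eq:limitgain}, its
conditional variance is $\lesssim t^{-2c_\alpha}$.
By~\eqref{eq:remainders}, the last terms sum to
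$\lesssim t^{1-\alpha}\le t^{1/2-c_\alpha}$. Summing and dividing by $t$
proves the expansion in~\eqref{eq:linear}.

Its remainder is square summable. Lemma~\ref{lem:qsl}, applied to
$G^{-1/2}\psi_t^*$, therefore gives $\risk_T/\log T\to n$.
Finally, the central limit theorem for independent, identically
distributed sums remains valid after conditioning on any event of
positive probability~\cite{renyi}. This gives the limit law. \qed

\end{document}
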